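# ON GRADIENT SMOOTHINGS OF CONE COMPLEMENTARITY CONSTRAINTS AND THEIR STABLE BIFURCATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lämmel and Shikhman observed that the sign-type regularization of complementarity constraints splits stationary points and shifts their indices, and that small perturbations of the data remove neither effect. We determine when these effects can be avoided by smoothing methods for complementarity constraints over an arbitrary proper convex cone. The smoothings considered replace the projection onto the cone by a rescaled gradient map, which is real analytic or satisfies a curvature condition valid for all smooth logarithmically homogeneous barriers. We study points where both constraint maps vanish and their joint derivative is surjective. A smoothing is generically free of bifurcation at such points if and only if the cone is symmetric and the smoothing is a product of strictly convex plane curves and translated log-determinant smoothings. Every other smoothing produces, on a $C^2$-open set of problems, two families of nondegenerate Karush-Kuhn-Tucker points with consecutive indices and a common limit. No regularity of the boundary of the cone is assumed. As consequences, we characterize symmetric cones and, up to a positive factor, self-scaled barriers.

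**Keywords.** Bifurcation; Complementarity constraints; Index shift; Morse theory; Regularization; Symmetric cones.

## 1. Introduction

We consider mathematical programs with cone complementarity constraints:

$$\mathrm{MPCC}(K):\quad \min_x f(x)\quad\text{s.t.}\quad x\in\mathscr M$$

with

$$\mathscr M=\{x\in\mathbb R^n \mid F_1(x)\in K,\ F_2(x)\in K^*,\ \langle F_1(x),F_2(x)\rangle=0\},$$

where $f\in C^2(\mathbb R^n,\mathbb R)$ and $F=(F_1,F_2)\in C^2(\mathbb R^n,\mathbb R^{2m})$. The cone $K\subset\mathbb R^m$ is proper, i.e. closed, convex, pointed and with nonempty interior, and $K^*$ is its dual. The orthant gives the usual MPCC, whose critical point theory is due to [8]. For the semidefinite cone see [3].

Our starting point is the analysis in [10] of the sign-type regularization from [9]. There, several stationary points of the regularized problem, with different indices, converge to one point of MPCC. Both the bifurcation and the index shift survive $C^2$-perturbations of the data. In contrast, the Scholtes regularization, the disjunctive regularization and the smoothing $F_{1,j}F_{2,j}=t$ generically preserve stationary points together with their indices [1, 11, 12]. These results treat one scheme at a time. We ask which schemes are free of the two defects, and for which cones such a scheme exists at all.

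We answer both questions for a broad class of smoothing methods. With the projection $\Pi_K$, the constraint reads $F_1=\Pi_K(F_1-F_2)$. A smoothing replaces $\Pi_K$ by $tP(\cdot/t)$, where $t>0$:

$$\mathrm R(t):\quad \min_x f(x)\quad\text{s.t.}\quad F_1(x)=tP\Big(\frac{F_1(x)-F_2(x)}{t}\Big).$$

We assume that $P$ is a gradient map, and that it is real analytic or satisfies a curvature condition, see Definition 2.1. This covers smooth logarithmically homogeneous barriers and Gaussian smoothing on any proper cone, and analytic Chen-Mangasarian functions [2] on symmetric cones.

The main result, Theorem 4.1, is a dichotomy at regular biactive points, i.e. points where $F$ vanishes and $DF$ is surjective. If $P$ belongs to the explicit list in Definition 2.2, bifurcation at such points disappears under almost every linear perturbation of $f$. Otherwise, bifurcation and index shift occur together on a $C^2$-open set of problems. For these smoothings and these points, we deduce the following.

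- A smoothing without stable bifurcation exists if and only if $K$ is symmetric. Thus none exists for a nonsimplicial polyhedral cone, for the exponential cone, or for a homogeneous cone that is not symmetric.
- A barrier avoids stable bifurcation if and only if it is, up to a constant, a weighted sum of log-determinant barriers.
- On second-order cones of dimension at least three, and on semidefinite cones of order at least two, the only analytic Chen-Mangasarian functions that avoid stable bifurcation are the translates of $(\lambda+\sqrt{\lambda^2+4\mu})/2$. The function $\log(1+e^\lambda)$, which is harmless for the orthant, fails on all these cones.

Let us relate this to earlier work. Yan and Fukushima [17] proved that Chen-Mangasarian smoothing over symmetric cones leads to C-stationary limits, a conclusion that does not distinguish between the smoothing functions. For a barrier, our stationarity equation is the equation for the scaling point of Nesterov and Todd [14], except that the two given vectors need not lie in the cones. Self-scaled barriers are classified in [6]. They have been characterized by negative curvature of the barrier and its conjugate [15], and by parallelism of the third derivative [7].

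Two ideas in our proof have precedents. Excluding cancelling critical points in order to make a cubic term vanish comes from the theory of taut submanifolds [16]. Passing from a parallel cubic form to a Jordan structure follows Hildebrand [7] and the theory of parallel submanifolds [5, 13]. The new link between them is Lemma 3.2. It produces a connection with parallel cubic form from the absence of index shift alone, with no homogeneity assumed.

Section 2 introduces the smoothings. Section 3 contains the rigidity theorem on which everything rests. Section 4 applies it to the regularization $\mathrm R(t)$.

We write $D^k$ for the $k$-th derivative, regarded as a symmetric multilinear map, $D_u$ for the derivative in direction $u$, and $\operatorname{grad}$ for the gradient. The index of a nondegenerate critical point is the number of negative eigenvalues of its Hessian.

## 2. Smoothings of Cone Complementarity Constraints

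By Moreau's decomposition, the basic complementarity set is

$$\mathscr C=\{(y_1,y_2)\in K\times K^*\mid\langle y_1,y_2\rangle=0\}=\{(\Pi_K(z),\Pi_K(z)-z)\mid z\in\mathbb R^m\}.$$

Its convex hull is $K\times K^*$.

**Definition 2.1** (Smoothing). A map $P\in C^\infty(\mathbb R^m,\mathbb R^m)$ is called a smoothing for $K$ if the following conditions hold:

- S1: $P=\operatorname{grad}\Theta$ for some function $\Theta$.
- S2: $tP(z/t)\to\Pi_K(z)$ locally uniformly in $z$ as $t\downarrow0$.
- S3: $P$ is real analytic, or $\mathscr W=\mathbb R^m$, where
$$\mathscr W=\{z\mid D^3\Theta(z)(v,\cdot,\cdot)\text{ is positive definite for some }v\in\mathbb R^m\}.$$

Convexity of $\Theta$ is not required. We put

$$\iota(z)=(P(z),P(z)-z),\qquad N=\iota(\mathbb R^m).$$

Then $N$ is a closed connected $m$-dimensional submanifold of $\mathbb R^{2m}$, and the constraint of $\mathrm R(t)$ is $F(x)\in tN$. Since $z=y_1-y_2$ for $y=\iota(z)$, condition S2 gives

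$$\mathscr C=\{\lim t_ky^k\mid t_k\downarrow0,\ y^k\in N\}.\tag{2.1}$$

For $\zeta=(\zeta_1,\zeta_2)\in\mathbb R^{2m}$, let $\varphi_\zeta(z)=\langle\zeta,\iota(z)\rangle$ be the corresponding linear function on $N$. With $v=\zeta_1+\zeta_2$ we have

$$\operatorname{grad}\varphi_\zeta=DP\,v-\zeta_2,\qquad D^2\varphi_\zeta=D^3\Theta(v,\cdot,\cdot),\qquad D^3\varphi_\zeta=D^4\Theta(v,\cdot,\cdot,\cdot).\tag{2.2}$$

The vectors $v$ and $\zeta_2$ can be prescribed independently. Hence the open set $\mathscr W$ consists of the points that are nondegenerate local minimizers of some $\varphi_\zeta$.

The set $\mathscr W$ is never empty. Indeed, S2 makes $\varphi_\zeta$ coercive for $\zeta\in\operatorname{int}(K^*\times K)$. Keeping $v$ fixed, we can use Sard's theorem to move $\zeta_2$ slightly so that all critical points are nondegenerate. A global minimizer then lies in $\mathscr W$.

We need some facts on symmetric cones from [4, Chapters II and III]. A Euclidean Jordan algebra is a finite-dimensional real commutative algebra with unit $e$ that satisfies $w\circ(u\circ w^2)=(w\circ u)\circ w^2$ and has an inner product for which all multiplications $L_u=u\circ(\cdot)$ are self-adjoint. A cone is symmetric if it is linearly isomorphic to the cone $\Lambda$ of squares of such an algebra.

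- J1: The cone $\Lambda$ is proper, and $u\mapsto\exp u=\exp(L_u)e$ is a diffeomorphism onto $\operatorname{int}\Lambda$. The cone is indecomposable if and only if the algebra is simple.
- J2: In a simple algebra, every inner product as above is a positive multiple of the trace form. For the trace form, $\operatorname{grad}\log\det a=a^{-1}$. The cone determines $\det$ up to a positive factor.
- J3: For $a=\exp u$, the quadratic representation is $Q_a=\exp(2L_u)$. It maps $\Lambda$ onto itself and satisfies $(Q_ab)^{-1}=Q_a^{-1}b^{-1}$. The derivative of inversion at $a$ is $-Q_a^{-1}$.

**Example 2.1** (Smoothings).

(a) *Barriers.* By a barrier we mean a function $\Phi\in C^\infty(\operatorname{int}K)$ with positive definite Hessian, which tends to $+\infty$ at the boundary and satisfies $\Phi(\lambda a)=\Phi(a)-\rho\log\lambda$ for some $\rho>0$. Let $P(z)$ minimize $\frac12|a-z|^2+\Phi(a)$. Then $P$ is smooth with symmetric Jacobian, and

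$$N=\{(a,-\operatorname{grad}\Phi(a))\mid a\in\operatorname{int}K\}.$$

Convexity and homogeneity give $y_2\in K^*$ and $\langle y_1,y_2\rangle=\rho$ on $N$. For $y=\iota(z)$ and $\bar y=(\Pi_K(z),\Pi_K(z)-z)$, it follows that

$$|P(z)-\Pi_K(z)|^2=\langle y_1-\bar y_1,y_2-\bar y_2\rangle\le\rho,$$

so S2 holds. In the coordinate $a$, the critical points of $\varphi_\zeta$ are the solutions of

$$D^2\Phi(a)\,\zeta_2=\zeta_1,\tag{2.3}$$

and the Hessian is $-D^3\Phi(a)(\zeta_2,\cdot,\cdot)$. For $\zeta_2=a$ it equals $2D^2\Phi(a)$. Thus $\mathscr W=\mathbb R^m$.

(b) *Gaussian smoothing.* The convolution of $\Pi_K=\operatorname{grad}\frac12|\Pi_K|^2$ with a Gaussian density is an analytic gradient map at bounded distance from $\Pi_K$.

(c) *Spectral smoothings.* Let $K=\Lambda$ with the trace form, and let $p:\mathbb R\to\mathbb R$ be analytic with $p(\lambda)-\max\{\lambda,0\}$ bounded. Applying $p$ to the eigenvalues of $z$ defines an analytic smoothing. □

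Every proper cone is a direct sum $K=K_1\oplus\dots\oplus K_r$ of indecomposable cones, unique up to order [6]. Put $E_j=\operatorname{span}K_j$ and $E_j'=(\sum_{i\ne j}E_i)^\perp$. We regard $E_j'$ as the dual space of $E_j$, so that $K^*=\bigoplus_j K_j^*$ with $K_j^*\subset E_j'$.

**Definition 2.2** (Standard smoothing). A smoothing is called standard if every $K_j$ is symmetric and $N=N_1+\dots+N_r$ with submanifolds $N_j\subset E_j\times E_j'$ of the following form:

- If $\dim E_j=1$, then $N_j$ is a plane curve whose tangents at distinct points are never parallel.
- If $\dim E_j>1$, then $N_j$ is a translate of $\{(a,\mu_j\,D\log\det a)\mid a\in\operatorname{relint}K_j\}$ for some $\mu_j>0$.

Every symmetric cone has a standard smoothing, given by the barrier $-\sum_j\log\det a_j$.

**Proposition 2.1** (Uniqueness for standard smoothings). *Let $P$ be standard, and let $\mathscr R$ be the open set of those $\zeta$ for which $\varphi_\zeta$ has a nondegenerate critical point. Then:*

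*(i) for $\zeta\in\mathscr R$, the function $\varphi_\zeta$ has exactly one critical point;*

*(ii) if $\varphi_\zeta$ has a critical point, then $\zeta\in\operatorname{cl}\mathscr R$;*

*(iii) the boundary of $\mathscr R$ has measure zero.*

*Proof.* A linear function on $N$ is a sum of linear functions on the factors, so it suffices to treat one factor.

For a curve, (i) holds by definition. By S3 and $\mathscr W\ne\emptyset$, the zeros of its curvature are isolated. This gives (ii), and shows that the boundary of $\mathscr R$ lies in countably many lines.

On any other factor, a linear function has the form $\langle\zeta_1,a\rangle+\langle\zeta_2,a^{-1}\rangle$ up to a constant. By J3, the substitution $a\mapsto Q_{a_0^{1/2}}a$ preserves this form and lets us assume that a given critical point $a_0$ equals $e$. Critical points solve $Q_a\zeta_1=\zeta_2$, so now $\zeta_1=\zeta_2=:d$. In the coordinate $u=\log a$, the Hessian at $e$ is $2L_d$.

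If $\exp u$ is critical, then $\exp(2L_u)d=d$. Since $L_u$ is self-adjoint, this means $L_du=L_ud=0$. For invertible $L_d$ we get $u=0$, which proves (i). Replacing $d$ by $d+\varepsilon e$ proves (ii). Finally, $\mathscr R$ is semialgebraic, which gives (iii). □

## 3. Rigidity of Smoothings without Cancelling Pairs

**Definition 3.1** (Cancelling pair). A smoothing has a cancelling pair if some $\varphi_\zeta$ has two nondegenerate critical points whose indices differ by one.

By Proposition 2.1, a standard smoothing has no cancelling pair. This section proves the converse. Throughout, $C=D^3\Theta$ and $T=D^4\Theta$, and $C_{uv}$ is the vector defined by $\langle C_{uv},w\rangle=C(u,v,w)$.

**Lemma 3.1** (Fold). *Suppose that at some $z\in\mathscr W$ there are vectors $v,h$ with $C_{vh}=0$ and $T(v,h,h,h)\ne0$. Then the smoothing has a cancelling pair.*

*Proof.* Choose $e$ such that $g=C(e,\cdot,\cdot)$ is positive definite. Let $X_0$ be the kernel of the form $C(v,\cdot,\cdot)$, let $X_1$ be its $g$-orthogonal complement, and let $q$ be the index of the form on $X_1$. On $X_0$, with the inner product $g$, consider

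$$G(w)=\tfrac12g(w,w)-\tfrac13\gamma(w),\qquad\gamma(w)=-\tfrac12T(v,w,w,w).$$

The cubic $\gamma$ is nonzero because $h\in X_0$. Let $\theta$ maximize it on the unit sphere, with value $\beta>0$. The optimality conditions and homogeneity give

$$\operatorname{grad}\gamma(\theta)=3\beta\theta,\qquad D^2\gamma(\theta)\theta=6\beta\theta,\qquad D^2\gamma(\theta)\preceq3\beta I\ \text{ on }\theta^\perp.$$

At $w_\varepsilon=(1-\varepsilon)\theta/\beta$, the gradient of $G$ is $\varepsilon(1-\varepsilon)\theta/\beta$. The Hessian of $G$ there has eigenvalue $-1+2\varepsilon$ on $\theta$ and is at least $\varepsilon I$ on $\theta^\perp$. Fix a small $\varepsilon>0$ and put $\ell=DG(w_\varepsilon)$. Then $G-\ell$ has a nondegenerate critical point of index one at $w_\varepsilon$, and a nondegenerate minimizer near $0$.

For $s>0$, choose $\zeta^s$ such that $\zeta_1^s+\zeta_2^s=v+se$ and $z$ is critical for $\varphi_{\zeta^s}$. By (2.2) and Taylor's formula, as $s\downarrow0$,

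$$s^{-3}\big[\varphi_{\zeta^s}(z+sw_0+s^{3/2}w_1)-\varphi_{\zeta^s}(z)\big]-\ell(w_0)\ \longrightarrow\ G(w_0)-\ell(w_0)+\tfrac12C(v,w_1,w_1)$$

in $C^2$ on bounded subsets of $X_0\times X_1$. The limit has nondegenerate critical points of indices $q$ and $q+1$, and these persist for small $s$. The term $\ell$ is absorbed by changing $\zeta_2^s$ while keeping $\zeta_1^s+\zeta_2^s$ fixed. □

Without cancelling pairs, the fourth derivative of $\Theta$ is therefore constrained by the third. The next lemma solves this constraint.

**Lemma 3.2** (Fourth derivative). *Suppose that at every point of $\mathscr W$, the equation $C_{vh}=0$ implies $T(v,h,h,h)=0$. Then there is a unique smooth field $S$ of symmetric matrices on $\mathscr W$ such that*

$$T(u,v,w,h)=\langle SC_{uv},C_{wh}\rangle+\langle SC_{uw},C_{vh}\rangle+\langle SC_{uh},C_{vw}\rangle.\tag{3.1}$$

*Proof.* Fix a point, and choose $e$ such that $g=C(e,\cdot,\cdot)$ is positive definite. Define a product by

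$$g(u\circ v,w)=C(u,v,w).\tag{3.2}$$

It is commutative with unit $e$, and every multiplication $L_u$ is $g$-self-adjoint. The map $w\mapsto C_{ew}$ is invertible and sends $u\circ v$ to $C_{uv}$. Symmetric matrices $S$ therefore correspond bijectively to symmetric bilinear forms $s(u,w)=\langle SC_{eu},C_{ew}\rangle$.

Denote the right-hand side of (3.1) by $T_s$. Then

$$T_s(e,e,w,h)=s(e,w\circ h)+2s(w,h).$$

If this expression vanishes identically, then $h=e$ gives $s(e,\cdot)=0$, and hence $s=0$. So $s\mapsto T_s(e,e,\cdot,\cdot)$ is a linear bijection of the space of symmetric bilinear forms. There is thus exactly one $s$ for which $Y=T-T_s$ satisfies $Y(e,e,\cdot,\cdot)=0$. It depends smoothly on the point, since $e$ can be kept locally constant.

It remains to show that $Y=0$. Since $T_s(v,h,h,h)=3s(v\circ h,h\circ h)$, we have $Y(v,h,h,h)=0$ whenever $v\circ h=0$. Let $h$ be arbitrary, and let $v$ be an eigenvector of $L_h$ with eigenvalue $\lambda$. Then $v\circ(h-\lambda e)=0$, and so

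$$0=Y(v,h-\lambda e,h-\lambda e,h-\lambda e)=Y(v,h,h,h)-3\,Y(h\circ v,e,h,h).$$

The right-hand side is linear in $v$, and the eigenvectors of $L_h$ span $\mathbb R^m$. Hence it vanishes for all $v$. The choice $v=e$ gives $Y(e,h,h,h)=0$ for all $h$, so $Y(e,\cdot,\cdot,\cdot)=0$ by polarization. The same identity now gives $Y(v,h,h,h)=0$ for all $v$ and $h$. □

We also need an elementary passage from local to global products.

**Lemma 3.3** (Splitting). *Let $N$ be a closed connected submanifold of $Z_1\oplus\dots\oplus Z_k$ whose tangent spaces are invariant under the projections $\pi_i$ onto the summands. Then $N=\pi_1N+\dots+\pi_kN$, and each $\pi_iN$ is a closed connected submanifold, analytic if $N$ is.*

*Proof.* By induction, let $k=2$. At a given point the tangent space is $T_1\oplus T_2$ with $T_i\subset Z_i$. Choose complements $T_i'$ of $T_i$ in $Z_i$, and write $N$ locally as the graph of a map $T_1\oplus T_2\to T_1'\oplus T_2'$. By assumption, its derivative is block diagonal. So every point of $N$ has a box neighborhood in which $N$ is a product of two submanifolds.

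Let $\gamma=\gamma_1+\gamma_2:[0,1]\to N$ be a path, and put $\Gamma(s,s')=\gamma_1(s)+\gamma_2(s')$. The set $N\cap\Gamma([0,1]^2)$ is compact. Hence there is $\delta>0$ such that two of its points lie in a common box whenever their parameters differ by at most $\delta$ in each coordinate.

We show by induction on $j$ that $\Gamma(s,s')\in N$ for $0\le s'-s\le j\delta$. This is clear for $j=0$. If $s'-s=j\delta+\delta'$ with $0<\delta'\le\delta$, then $\Gamma(s,s'-\delta')$ and $\Gamma(s+\delta',s')$ lie in $N$ and in a common box. Exchanging their components gives $\Gamma(s,s')\in N$.

In particular, $\gamma_1(0)+\gamma_2(1)\in N$. Thus $N=\pi_1N+\pi_2N$, and the remaining assertions follow from the local description. □

**Theorem 3.1** (Rigidity). *Let $K$ be a proper cone. A smoothing for $K$ without cancelling pairs is standard. In particular, $K$ is then symmetric.*

*Proof.* Put $U=\mathbb R^m$ if $\mathscr W=\mathbb R^m$. Otherwise $P$ is analytic, and we let $U$ be an open ball in $\mathscr W$. The proof has five steps.

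*Step 1: We construct a parallel algebra structure on $U$.*

Lemmas 3.1 and 3.2 provide $S$. For vector fields $u,w$, define the torsion-free connection

$$\nabla_uw=D_uw+SC_{uw}.$$

Equation (3.1) says precisely that $\nabla C=0$.

At each point consider the set

$$\{v\mid C(v,\cdot,\cdot)\succeq0,\ C(v,v,v)\le1\}.$$

If $C(v,\cdot,\cdot)\succeq0$ and $C(v,v,v)=0$, then $C(v,v,\cdot)=0$, which forces $v=0$ at a point of $\mathscr W$. Hence the set is compact. It also contains a nonempty open set on which $C(v,\cdot,\cdot)$ is positive definite. If $e$ denotes its barycenter, then $g=C(e,\cdot,\cdot)$ is therefore positive definite.

Parallel transport preserves $C$, hence this set, and hence $e$. Consequently $e$, $g$ and the product (3.2) are smooth and parallel, and $\nabla$ is the Levi-Civita connection of $g$.

The orthogonal complement of an ideal of this algebra is again an ideal. So the algebra is an orthogonal sum of simple ideals $V_i$ with units $e_i$, and every ideal is a sum of some of them. In particular, the decomposition is unique. As $U$ is simply connected, the $V_i$ form parallel distributions and the $e_i$ are parallel. We write $u_i=u\circ e_i$ for the components of $u$.

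*Step 2: We derive the structure equations of $N$.*

Let $\omega(y,y')=\langle y_1,y_2'\rangle-\langle y_2,y_1'\rangle$, and put

$$\tau(w)=D\iota\,w,\qquad\nu(w)=(C_{ew},C_{ew})-\tau(SC_{ew}).$$

Since $DP$ and $S$ are symmetric, direct substitution gives

$$\omega(\tau(u),\tau(w))=0,\qquad\omega(\nu(u),\nu(w))=0,\qquad\omega(\tau(u),\nu(w))=g(u,w).\tag{3.3}$$

Thus the images of $\tau$ and $\nu$ are complementary in $\mathbb R^{2m}$. From $D^2\iota(u,w)=(C_{uw},C_{uw})$ we obtain the first of the equations

$$D_u\big(\tau(w)\big)=\tau(\nabla_uw)+\nu(u\circ w),\qquad D_u\big(\nu(w)\big)=\nu(\nabla_uw)+\tau(B_uw).\tag{3.4}$$

In the second equation, the $\tau$-component defines the tensor $B$, and the $\nu$-component follows by differentiating the last identity in (3.3). Differentiating the middle identity shows that every $B_u$ is $g$-self-adjoint.

Let $R$ be the curvature of $\nabla$. We differentiate (3.4) once more and use that $D$ is flat. The $\tau$-components give

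$$R(u,v)=B_vL_u-B_uL_v,\qquad(\nabla_uB)_v=(\nabla_vB)_u.\tag{3.5}$$

Since $e$ is parallel, $R(\cdot,\cdot)e=0$. The pair symmetry of the Riemannian curvature tensor yields $R(e,v)=0$, that is, $B_v=B_eL_v$. All three operators are self-adjoint, so $B_e$ commutes with every $L_v$. Its eigenspaces are therefore ideals, and $B_e$ acts on $V_i$ as a scalar function $c_i$. We conclude that

$$B_uw=\sum_ic_i\,u_i\circ w_i.\tag{3.6}$$

The second equation in (3.5), applied to $e_i$, now reads $(D_uc_i)\,v_i=(D_vc_i)\,u_i$. If $\dim V_i\ge2$, we can choose $v\in V_i\setminus\mathbb Ru_i$ for any $u$. In that case $c_i$ is constant.

*Step 3: We show that $N$ and $K\times K^*$ split.*

By (3.4) and (3.6), derivatives of sections of $Z_i=\tau(V_i)\oplus\nu(V_i)$ stay in $Z_i$. Hence the $Z_i$ are fixed subspaces with $\mathbb R^{2m}=\bigoplus_iZ_i$. By (3.3), $\omega$ is nondegenerate on each of them.

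The projections $\pi_i$ preserve the tangent spaces of $N$ over $U$. This property is expressed by the identities $\omega(\pi_i\tau(u),\tau(w))=0$. If $U\neq\mathbb R^m$, they extend to $\mathbb R^m$ by analyticity. Lemma 3.3 gives $N=\sum_iN_i$, where $N_i=\pi_iN$ has dimension $\dim V_i$.

By (2.1), the set $\pi_i\mathscr C$ is contained in $\mathscr C$ and consists of the limits of $t_ky^k$ with $y^k\in N_i$. Taking convex hulls, we get

$$K\times K^*=\bigoplus_i\mathscr K_i,\qquad\mathscr K_i=\operatorname{conv}\pi_i\mathscr C,\tag{3.7}$$

where $\mathscr K_i$ is a proper cone in $Z_i$.

*Step 4: We determine the factors with $\dim V_i\ge2$.*

We first show that $c_i>0$. Define $J$ on $Z_i$ by $J\tau(w)=\nu(w)$ and $J\nu(w)=c_i\tau(w)$ for $w\in V_i$. Since $c_i$ is constant, (3.4) and (3.6) show that $J$ is a constant linear map. It satisfies $J\neq0$ and $J^2=c_iI$. Moreover,

$$D_u\big(\tau(e_i)\big)=\nu(u_i)=D_u(J\pi_i\iota).$$

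Hence $\tau(e_i)=J\pi_i\iota+y^0$ with a constant vector $y^0$. The affine vector field $y\mapsto J\pi_iy+y^0$ is thus tangent to $N$ over $U$, and, as in Step 3, everywhere. Its flow preserves the closed manifold $N$. By (2.1), the linear part of the flow preserves $\mathscr C$, so $\exp(sJ)\mathscr K_i=\mathscr K_i$ for all $s\in\mathbb R$.

If $c_i<0$, one of these maps is $-I$. If $c_i=0$, they equal $I+sJ$, and $\mathscr K_i$ contains a line. Both cases contradict pointedness. So $c_i=\sigma^2$ with $\sigma>0$.

Next, $\nabla C=0$ implies $C(R(u,v)w,w,w)=0$. For $u,v,w\in V_i$, equations (3.5) and (3.6) turn this into

$$0=g\big(v\circ(u\circ w)-u\circ(v\circ w),\,w^2\big)=g\big(v,\,(u\circ w)\circ w^2-w\circ(u\circ w^2)\big).$$

This is the Jordan identity. Thus $V_i$ is a simple Euclidean Jordan algebra.

For $w\in V_i$ put $\eta_\pm(w)=(\nu(w)\pm\sigma\tau(w))/(2\sigma^2)$. Then (3.4) becomes

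$$D_u\big(\eta_\pm(w)\big)=\eta_\pm(\nabla_uw)\pm\sigma\,\eta_\pm(u\circ w).\tag{3.8}$$

Since $D_u(\nu(e_i))=\sigma^2\tau(u_i)$, we also have $\pi_i\iota=y^i+\eta_+(e_i)+\eta_-(e_i)$ with a constant vector $y^i$.

Fix a point of $U$. From now on $V_i$ and $\eta_\pm$ are taken at this point, and $\Lambda$ is the cone of squares of $V_i$. Consider the geodesic from this point with small initial velocity $u\in V_i$. In a parallel frame along it, (3.8) is a linear differential equation with constant coefficients $\pm\sigma L_u$. The value of $\pi_i\iota$ at time one is therefore

$$y^i+\eta_+(\exp(\sigma u))+\eta_-(\exp(-\sigma u)).$$

So $N_i$ shares an open piece with the closed connected analytic manifold

$$y^i+\{\eta_+(a)+\eta_-(a^{-1})\mid a\in\operatorname{int}\Lambda\}.\tag{3.9}$$

The manifold $N_i$ is analytic as well: either $P$ is analytic, or $U=\mathbb R^m$ and the argument just given applies at every point. By the identity theorem, $N_i$ equals (3.9). Substituting $a/t$ and $ta$ for $a$, and taking the limits described in Step 3, we find

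$$\mathscr K_i=\eta_+(\Lambda)\oplus\eta_-(\Lambda).$$

*Step 5: We match the factors with those of $K$.*

If $\dim V_i=1$, then $\mathscr K_i$ is a proper cone in a plane, hence a sum of two rays. So every $\mathscr K_i$ is a sum of two indecomposable symmetric cones. By (3.7) and uniqueness of the decomposition, these summands are exactly the cones $K_j\times\{0\}$ and $\{0\}\times K_j^*$. Hence all $K_j$ are symmetric.

Among the spans of these cones, $\omega$ pairs $E_j\times\{0\}$ only with $\{0\}\times E_j'$, and conversely. Since $\omega$ is nondegenerate on $Z_i$, we have $Z_i=E_i\times E_i'$ after renumbering.

Let $\dim V_i\ge2$. By (3.3),

$$\omega(\eta_+(u),\eta_-(w))=g(u,w)/(2\sigma^3).$$

This is positive for $u=w=e_i$, whereas $\omega(y,y')\le0$ for $y\in\{0\}\times K^*$ and $y'\in K\times\{0\}$. Therefore $\eta_+(\Lambda)=K_i\times\{0\}$. Identify $V_i$ with $E_i$ through $\eta_+$. Then $\eta_-(a^{-1})$ is the functional $g(\cdot,a^{-1})/(2\sigma^3)$, which by J2 is a fixed positive multiple of $D\log\det a$. So (3.9) has the form required in Definition 2.2.

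Finally, let $\dim V_i=1$. No linear function on the curve $N_i$ has both a nondegenerate local minimum and a nondegenerate local maximum. Otherwise we would obtain a cancelling pair by adding linear functions with nondegenerate minima on the other factors, which exist since $\mathscr W\ne\emptyset$.

Let $\vartheta$ be the tangent angle of $N_i$ as a function of arc length. By S3, the zeros of the curvature $\vartheta'$ are isolated. If $\vartheta'$ changed sign, there would be two points with equal angles and curvatures of opposite signs. The normal height function would have a nondegenerate minimum at one and a nondegenerate maximum at the other. So $\vartheta$ is strictly monotone. If its range were longer than $\pi$, two points with nonzero curvature would have angles differing by $\pi$, with the same contradiction. Hence no two tangents are parallel. □

## 4. Bifurcation and Index Shift in the Regularization

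We return to $\mathrm R(t)$. The map $y\mapsto y_1-P(y_1-y_2)$ is a submersion with zero set $N$. Hence $x$ is a Karush-Kuhn-Tucker point of $\mathrm R(t)$ if and only if there are $\zeta$ and $z$ with

$$\operatorname{grad}f(x)=DF(x)^T\zeta,\qquad F(x)=t\,\iota(z),\qquad D\varphi_\zeta(z)=0.\tag{4.1}$$

Where $DF$ is surjective, the feasible set of $\mathrm R(t)$ is a $C^2$-manifold. Nondegeneracy and the quadratic index of a Karush-Kuhn-Tucker point then refer to the restriction of $f$ to this manifold.

**Definition 4.1** (Bifurcation). A point $\bar x$ is called regular biactive if $F(\bar x)=0$ and $DF(\bar x)$ is surjective. The regularization bifurcates at $\bar x$ if, for some sequence $t_k\downarrow0$, there are Karush-Kuhn-Tucker points $x^k\ne\tilde x^k$ of $\mathrm R(t_k)$ that both converge to $\bar x$.

**Theorem 4.1** (Dichotomy). *Let $K\subset\mathbb R^m$ be a proper cone, and let $P$ be a smoothing for $K$ in the sense of Definition 2.1.*

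*(a) Suppose that $P$ is standard. Then, for all $f,F$ and almost all $\ell\in\mathbb R^n$, the regularization with objective $f-\langle\ell,\cdot\rangle$ bifurcates at no regular biactive point.*

*(b) Suppose that $P$ is not standard, and let $n=2m$. Then there are $\zeta\in\mathbb R^{2m}$ and an integer $q\geq0$ with the following property. If $(f,F)$ is sufficiently $C^2$-close to $(\langle\zeta,\cdot\rangle,\mathrm{id})$ on the closed unit ball, then $\mathrm{MPCC}(K)$ has a regular biactive point $\bar x$, and for all small $t$ the problem $\mathrm R(t)$ has nondegenerate Karush-Kuhn-Tucker points $x^t$ and $\tilde x^t$ with quadratic indices $q$ and $q+1$. Both converge to $\bar x$ as $t\downarrow0$.*

*Proof.* (a) The regular biactive points form a possibly empty $C^2$-manifold $\Sigma$ of dimension $n-2m$. Consider the $C^1$-map between $n$-dimensional manifolds

$$\Psi:\Sigma\times\mathbb R^{2m}\to\mathbb R^n,\qquad\Psi(x,\zeta)=\operatorname{grad}f(x)-DF(x)^T\zeta.$$

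By Sard's theorem and Proposition 2.1(iii), almost every $\ell$ is a regular value of $\Psi$ and lies outside $\Psi(\Sigma\times\partial\mathscr R)$. Fix such an $\ell$.

Let $x^k\to\bar x\in\Sigma$ be Karush-Kuhn-Tucker points for $t_k\downarrow0$, with $\zeta^k$ and $z^k$ as in (4.1) for the perturbed objective. Since $DF(\bar x)$ is surjective, $\zeta^k$ converges to the unique $\bar\zeta$ with $\Psi(\bar x,\bar\zeta)=\ell$. Proposition 2.1(ii) gives $\bar\zeta\in\operatorname{cl}\mathscr R$, and so $\bar\zeta\in\mathscr R$ by the choice of $\ell$.

By Proposition 2.1(i), for $\zeta$ near $\bar\zeta$ the function $\varphi_\zeta$ has a unique critical point $z(\zeta)$, which depends smoothly on $\zeta$. For large $k$, the pair $(x^k,\zeta^k)$ therefore solves

$$\operatorname{grad}f(x)-DF(x)^T\zeta=\ell,\qquad F(x)=t\,\iota(z(\zeta))$$

with $t=t_k$. At $(\bar x,\bar\zeta)$ and $t=0$, the Jacobian of this system with respect to $(x,\zeta)$ is nonsingular, because $\ell$ is a regular value of $\Psi$. By the implicit function theorem, $x^k$ is determined by $t_k$ for large $k$. So there is no bifurcation at $\bar x$.

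(b) By Theorem 3.1, some $\varphi_\zeta$ has nondegenerate critical points of indices $q$ and $q+1$. The same holds for all $\zeta'$ near $\zeta$.

If $(f,F)$ is close to $(\langle\zeta,\cdot\rangle,\mathrm{id})$, then $F$ has a zero $\bar x$ near the origin and is a local $C^2$-diffeomorphism there. The function $\hat f=f\circ F^{-1}$ has a gradient $\zeta'$ at $0$ that is close to $\zeta$. As $t\downarrow0$,

$$t^{-1}\big[\hat f(t\,\iota(z))-\hat f(0)\big]\longrightarrow\varphi_{\zeta'}(z)$$

in $C^2$ on bounded sets. For small $t$, the left-hand side thus has nondegenerate critical points $z^t$ and $\tilde z^t$ of indices $q$ and $q+1$, which remain bounded. The points $x^t=F^{-1}(t\,\iota(z^t))$ and $\tilde x^t=F^{-1}(t\,\iota(\tilde z^t))$ have the asserted properties. □

We say that $P$ *bifurcates stably* if the conclusion of (b) holds. This is incompatible with the conclusion of (a), so $P$ bifurcates stably exactly when it is not standard. In case (b), whatever index one assigns to $\bar x$, it differs from that of one of the two approximating families. The bifurcation thus comes with a stable index shift.

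**Corollary 4.1** (Cones). *A proper cone has a smoothing in the sense of Definition 2.1 that does not bifurcate stably if and only if it is symmetric.*

*Proof.* Standard smoothings exist exactly for the symmetric cones. □

For the usual MPCC, where $K$ is the orthant, Theorem 4.1 shows that a smoothing avoids stable bifurcation only if it treats the complementarity pairs separately.

**Corollary 4.2** (Barriers). *For a barrier $\Phi$ as in Example 2.1(a), the following are equivalent:*

*(i) the associated smoothing does not bifurcate stably;*

*(ii) for all $\zeta_1,\zeta_2\in\mathbb R^m$, the equation $D^2\Phi(a)\zeta_2=\zeta_1$ has at most one solution at which its Jacobian is nonsingular;*

*(iii) $K$ is symmetric, and $\Phi(a)=\mathrm{const}-\sum_j\mu_j\log\det a_j$ with all $\mu_j>0$.*

*Proof.* Condition (iii) makes the smoothing standard. Then (i) follows from Theorem 4.1, and (ii) from (2.3) and Proposition 2.1.

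Conversely, (i) and (ii) each imply that the smoothing is standard, by Theorems 4.1 and 3.1, respectively. Each $N_j$ is then the graph of a map on $\operatorname{relint}K_j$ that is homogeneous of degree $-1$. On a ray, this map is $\mu_j/a_j$, with $\mu_j>0$ by convexity. On the other factors, its domain and its homogeneity force the translation in Definition 2.2 to vanish. □

By [6], the self-scaled barriers are the functions in (iii) with all $\mu_j\ge1$. So uniqueness of regular scaling points for arbitrary pairs of vectors characterizes them up to a positive factor.

**Corollary 4.3** (Spectral smoothings). *Let $K$ be the cone of squares of a simple Euclidean Jordan algebra of dimension greater than one. The smoothing from Example 2.1(c) bifurcates stably unless*

$$p(\lambda)=p_0+\tfrac12\Big(\lambda-\lambda_0+\sqrt{(\lambda-\lambda_0)^2+4\mu}\Big)$$

*for some $p_0,\lambda_0\in\mathbb R$ and $\mu>0$. For these functions it is standard.*

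*Proof.* If the smoothing is standard, then $N=(b_1,b_2)+\{(a,\mu a^{-1})\mid a\in\operatorname{int}K\}$. At $z=\lambda e$ this gives

$$(p(\lambda)-\lambda)e-b_2=\mu\,(p(\lambda)e-b_1)^{-1}.$$

So $b_1$ and $b_2$ have a common Jordan frame. Let $p_0$ and $p_0-\lambda_0$ be their eigenvalues on one element of this frame. Then $p>p_0$ and $(p-p_0)(p-p_0-\lambda+\lambda_0)=\mu$, which is the stated formula. Conversely, the formula yields $N$ as above with $b_1=p_0e$ and $b_2=(p_0-\lambda_0)e$. □

The smallest nonsimplicial polyhedral cone already shows the effect.

**Example 4.1** (Cone over a square). In the space $H=\{a\in\mathbb R^4\mid a_1+a_2=a_3+a_4\}$, take $K=H\cap\mathbb R^4_+$ with the barrier $\Phi(a)=-\sum_i\log a_i$. Let

$$\zeta_1=(17,-17,-39,39),\qquad\zeta_2=(32,-32,-216,216).$$

In the coordinate $a$, the function $\varphi_\zeta$ is the restriction of $\sum_i(\zeta_{1,i}a_i+\zeta_{2,i}/a_i)$ to $H$. At the points $(4,1,3,2)$ and $(1,4,2,3)$, the gradient of this sum equals $\pm15\,(1,1,-1,-1)$. It is normal to $H$, so both points are critical. The Hessians in $\mathbb R^4$ are

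$$\operatorname{diag}(1,-64,-16,54)\qquad\text{and}\qquad\operatorname{diag}(64,-1,-54,16).$$

Each has two negative entries. The sum of the reciprocal entries is positive for the first and negative for the second. Their restrictions to $H$ are therefore nonsingular, with indices $2$ and $1$. By Corollary 4.1, stable bifurcation cannot be avoided on this cone by choosing another barrier, or any other smoothing satisfying S1-S3. □

**Remark 4.1** (Scope). Theorem 4.1(a) makes no assertion about feasible points with $F(\bar x)\ne0$. In part (b), the limit $\bar x$ need not be a minimizer, unlike in the examples of [10]. Relaxations by inequalities, and families of smoothings not obtained by rescaling a single map, lie outside Definition 2.1. We do not know whether Corollary 4.1 remains true without S1 or S3.
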